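\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}

\begin{document}

\title[Vanishing viscosity with local coupling]{Beyond the $\mathcal O(\beta)$ rate: vanishing viscosity for mean field games with local coupling via a forward-backward adjoint method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider quadratic mean field games on $\mathbb T^d$ with local coupling $m^\theta$ and noise intensity $\beta$. For every dimension, every $\theta>0$ and every time horizon, we prove that the value function converges uniformly at the rate $\beta^{1+\delta}$, up to logarithms, with an explicit $\delta>0$. The density may vanish, and no regularity of the limit is assumed. For positive initial densities we obtain $\delta=\min\{1,1/(\theta\max\{d,2\})\}$. In particular, the rate is $\beta^2$ up to logarithms when $\theta\le1/\max\{d,2\}$, and this exponent is optimal. This proves the upper bound in a question of Yu, Du and Tang. The proof combines an entropy estimate for the adjoint of the full linearized system with a localized displacement convexity inequality.
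\end{abstract}

\maketitle

\section{Introduction}

Mean field games (MFGs) \cite{HMC,LL} describe equilibria among a continuum of agents. In models of crowd aversion, an agent pays a cost that depends on the density at its own position, and the coupling is called \emph{local}. The basic example is
\begin{equation}\label{mfg}
\begin{cases}
-\partial_tu^\beta+\frac12|\nabla u^\beta|^2-V(x)-(m^\beta)^\theta=\frac{\beta^2}2\Delta u^\beta&\text{on }[0,T]\times\mathbb T^d,\\
\partial_tm^\beta-\dv(m^\beta\nabla u^\beta)=\frac{\beta^2}2\Delta m^\beta&\text{on }[0,T]\times\mathbb T^d,\\
u^\beta(T,\cdot)=g,\quad m^\beta(0,\cdot)=m_0&\text{on }\mathbb T^d,
\end{cases}
\end{equation}
where $\theta>0$. The deterministic game, $\beta=0$, is often computed by adding a small noise, so one needs to know the size of the resulting error.

For nonlocal couplings, Yu, Du and Tang \cite{YDT} obtained the rate $\mathcal O(\beta)$. For local couplings, the known rate for the value function is $\mathcal O(\beta^{1/4})$ in a weighted $L^2$ norm \cite{TZ}. The computations in \cite[Section 6.2]{YDT} point to something much stronger, namely $\|u^\beta-u\|_\infty\asymp\beta^{1+\delta}$ with $0<\delta<1$. That paper asks for conditions on the data that give such a rate with an explicit $\delta$.

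There are two obstacles. First, rates beyond $\mathcal O(\beta)$ for a single Hamilton-Jacobi equation rest on semiconcavity, which is not available when the source is $(m^\beta)^\theta$. Second, the monotonicity of the coupling degenerates where the density is small.

Our main result is Theorem \ref{main}. Set
\begin{equation}\label{exponents}
\gamma=\min\Big\{\theta,\frac12,\frac1d\Big\},\qquad\sigma=\frac\gamma\theta\in(0,1].
\end{equation}
If $V$ and $g$ are smooth, $m_0\in C^1$ and $m_0^\gamma$ is Lipschitz, then
\[
\|u^\beta-u\|_{L^\infty([0,T]\times\mathbb T^d)}\le C\beta^{1+\delta}|\log\beta|^C,\qquad
\delta=\begin{cases}\sigma&\text{if }\min m_0>0,\\[2pt] \dfrac{\sigma}{1+\sigma}&\text{in general.}\end{cases}
\]
No lower bound on the density is assumed for $t>0$. The estimate also holds in the vacuum, where the uniqueness theory for $\beta=0$ does not determine $u$.

For $d=1$ and $\theta=2$, the values used in the experiment of \cite{YDT}, the two exponents are $5/4$ and $6/5$. If $\theta\le1/\max\{d,2\}$ and $m_0>0$, the exponent is $2$, which cannot be improved (Proposition \ref{lower}). In that range a two-sided law with $\delta<1$ is therefore false. In the other cases we do not know whether our exponent is optimal.

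With $\nu=\beta^2/2$, the proof estimates $\partial_\nu u$ in three steps.
\begin{enumerate}
\item In Hopf-Cole variables, the linearized game has a maximum principle. Its adjoint describes a particle that reverses the direction of time at a rate proportional to $m^\theta/\nu$. The forward and backward occupation densities $\mu^\pm$ can have mass of order $1/\nu$, but an entropy estimate shows that they nearly cancel (Lemmas \ref{entropy} and \ref{Flemma}).
\item We bound $\nu|\nabla\log m|^2$ against $\mu^\pm$, with a gain where $m$ is small (Theorem \ref{key}). For this we localize the displacement convexity of $-\int m^{1-\gamma}$ by replacing $m$ with $mk^+k^-$, where $k^+$ and $k^-$ are forward and backward regularizations of a cutoff.
\item After adding $\log m$ to $\partial_\nu u$, the source in the linearized system is tested only against $\mu^+-\mu^-$. The first two steps then give the rate (Proposition \ref{dnu}).
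\end{enumerate}

\medskip
{\bf Organization of the paper}: Section \ref{sc11} discusses earlier work, and Section \ref{sc2} sets up the problem. Sections \ref{sc3}, \ref{sc4} and \ref{sc5} carry out the three steps. Section \ref{sc6} gives a lower bound, and Section \ref{sc7} lists open questions.

\subsection{Literature review}\label{sc11}
Weak solutions of local MFGs with possibly degenerate diffusion, and their stability, were studied in \cite{CGPT}. For quadratic Hamiltonians and $\beta>0$, the Hopf-Cole transform gives classical solutions \cite{CLLP} and a monotone iteration \cite{Gueant}. For $\beta=0$, Lions' elliptic reformulation gives classical solutions when the coupling prevents vacuum \cite{Munoz1}. Free boundaries in dimension one are analyzed in \cite{CMP,Munoz2}.

For a single uniformly convex Hamilton-Jacobi equation, the optimal rate is $\beta^2|\log\beta|$ \cite{CD,CG}. For nonlocal MFGs, the rate $\mathcal O(\beta)$ is obtained in \cite{YDT} and, under monotonicity, in \cite{CiG}.

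We use several known ideas. The adjoint method is due to Evans \cite{Evans}, and it was extended to weakly coupled systems in \cite{CGT}. Entropy bounds for the adjoint density appear in \cite{CD}. The order structure is that of \cite{Gueant}, and Lemma \ref{density} uses an argument of Li-Yau type \cite{LY}. Displacement convexity \cite{McCann} was applied to first-order MFGs in \cite{GS} and to Schr\"odinger bridges in \cite{Conforti}. Lemma \ref{dlss} is an inequality of the kind proved in \cite{JM}.

\medskip
{\bf Comparison to previous work}: The closest work is that of Tang and Zhang \cite{TZ}. They use convex duality, treat more general Hamiltonians, and also estimate the density. Their estimate for $u^\beta$ is in $L^2(m\,dx\,dt)$, under restrictions on the growth exponents and the dimension. We need a quadratic Hamiltonian and a power coupling. In return, the estimate is uniform, it holds for all $d$ and $\theta$, and its exponent lies in $(1,2]$ instead of being $1/4$.

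\section{Notations, Assumptions and Problem Formulation}\label{sc2}

\subsection{Notations}
Let $Q=[0,T]\times\mathbb T^d$. We write $\int$ for integrals over $\mathbb T^d$ and $\iint$ for integrals over $Q$. Put $K_0=\|\Delta V\|_\infty$. Constants $c,C>0$ depend only on the data, and $\nu=\beta^2/2$ is always assumed small.

We use a regularization parameter $s\in(0,2\nu]$ and set $L=\log(1/s)$. Throughout the paper,
\[
X\lesssim Y\quad\text{means}\quad X\le CL^CY,
\]
while $X\asymp Y$ means $cY\le X\le CY$. A quantity is \emph{polynomially bounded} if it is at most $s^{-C}$.

Let $b$ be a vector field with $|b|\le\Lambda$, where $\Lambda\ge1$. Rescaling time by $\nu/\Lambda^2$ and space by $\nu/\Lambda$ gives the following forms of two classical results.
\begin{itemize}
\item[(P1)] For time differences at most $\nu/\Lambda^2$, the fundamental solution of $\partial_t-\nu\Delta-\dv(b\,\cdot)$ has Gaussian upper and lower bounds, with variance comparable to $\nu t$ and constants depending only on $d$ \cite{Aronson}.
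\item[(P2)] If $|a|$, $|\partial_ta+\nu\Delta a-b\cdot\nabla a|$ and $\|a(T)\|_{C^2}$ are at most $B$, then $a$ and $\nabla a$ have $C^{1/4}(Q)$ norms at most $CB(\Lambda/\nu)^C$. This follows from the local $W^{2,1}_p$ estimates \cite{LSU}.
\end{itemize}

\subsection{Assumptions}
\begin{assumption}\label{ass}
The functions $V$ and $g$ are smooth. The probability density $m_0$ is $C^1$, and $m_0^\gamma$ is Lipschitz, with $\gamma$ as in \eqref{exponents}.
\end{assumption}

\begin{remark}
Every positive $C^1$ density is allowed. If $d\le2$ and $\theta\ge1/2$, so is every nonnegative $C^2$ density. The constants depend on $V$ and $g$ only through $\|V\|_{C^2}$ and $\|g\|_{C^3}$. The proofs do not need the mass to be exactly one, so positive coefficients in front of $|\nabla u|^2$ and $m^\theta$ can be removed by rescaling $u$ and $m$.
\end{remark}

We use the following known result only to identify the limit; see \cite[Theorem 6.5]{CGPT} and \cite[Theorems 3.2 and 3.4]{TZ}. As $\beta\to0$, $m^\beta\to m$ in $L^{1+\theta}(Q)$, and along a subsequence $u^\beta$ converges weakly to some $u$ such that $(u,m)$ is a weak solution of \eqref{mfg} with $\beta=0$. Among weak solutions, $m$ is unique and $u$ is unique on $\{m>0\}$.

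\subsection{Problem Formulation}
To keep $\log m$ of size $L$, we add a very small source of agents. Let $\iota=s^K$, where $K\ge1/\gamma$ is fixed in Lemma \ref{small}, and let $\varrho_s$ be a standard mollifier. From now until Theorem \ref{main}, $(u,m)$ denotes the solution of
\begin{equation}\label{reg}
\begin{cases}
-\partial_tu-\nu\Delta u+\frac12|\nabla u|^2=f+V,&u(T)=g,\\
\partial_tm-\nu\Delta m-\dv(m\nabla u)=\iota,&m(0)=(\varrho_s*m_0^\gamma+s)^{1/\gamma},
\end{cases}
\end{equation}
where $f=m^\theta$. Set
\[
\ell=\log m,\qquad v=u+2\nu\ell,\qquad r=\frac\iota m,\qquad\kappa=\frac{\theta f}{2\nu},\qquad Z=\nu|\nabla\ell|^2.
\]
Assumption \ref{ass} gives
\begin{equation}\label{init}
m(0)^{-\gamma}\le1/s,\qquad|\nabla\ell(0)|+|\partial_s\ell(0)|\le Cm(0)^{-\gamma}.
\end{equation}
The equation for $m$ is equivalent to
\begin{equation}\label{veq}
-\partial_tv+\nu\Delta v+\tfrac12|\nabla v|^2=f+V-2\nu r,\qquad v(0)=u(0)+2\nu\ell(0).
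\end{equation}
Define $D_t=\partial_t-\frac12\nabla(u+v)\cdot\nabla$, $\Delta_m=m^{-1}\dv(m\nabla\,\cdot)$ and $A_\pm=\pm D_t+\nu\Delta_m$. Explicitly,
\[
A_+=\partial_t+\nu\Delta-\nabla u\cdot\nabla,\qquad A_-=-\partial_t+\nu\Delta+\nabla v\cdot\nabla.
\]
Direct computation gives
\begin{equation}\label{ident}
\frac d{dt}\int m\varphi=\int m(D_t\varphi+r\varphi),\qquad A_+\ell=Z+\Delta v+r,\qquad A_-\ell=Z-\Delta u-r.
\end{equation}
Up to signs, the linearization of the equations for $(u,v)$ is $\cL=(\cL_+,\cL_-)$, where
\[
\cL_+(a,b)=A_+a+\kappa(b-a),\qquad\cL_-(a,b)=A_-b+(\kappa+r)(a-b).
\]

\begin{lemma}\label{max}
If $\cL_\pm(a,b)\ge0$, $a(T)\le0$ and $b(0)\le a(0)$, then $a,b\le0$.
\end{lemma}
\begin{proof}
Let $X=\max a$. The inequality for $\cL_-$ is forward parabolic and gives $b\le X$. Hence $A_+(X-a)\le\kappa(X-a)$. If $X>0$, this gives $X-a\ge Xe^{-T\|\kappa\|_\infty}$ on $Q$, a contradiction.
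\end{proof}

By the Fredholm alternative, the linear problem with prescribed $\cL(a,b)$, $a(T)$ and $(b-a)(0)$ is uniquely solvable in parabolic H\"older spaces.

\begin{lemma}\label{exist}
System \eqref{reg} has a unique smooth solution, and it is $C^1$ in $(\nu,s)$. It satisfies $|u|\le C$ and $m(T)\le C$. As $s\to0$ with $\nu$ fixed, $u\to u^\beta$ uniformly.
\end{lemma}
\begin{proof}
Substitute $m=e^{(v-u)/2\nu}$. Given $v$, solve the equation for $u$. Given this $u$, solve \eqref{veq}. As in \cite{Gueant}, both steps preserve order, because $f$ and $f-2\nu r$ increase with $v-u$. For a large constant $B$, let $p=Be^{Bt}+\frac12|\nabla g|^2-V$ and
\begin{align*}
\underline u&=-B(1+T-t),&\underline v&=-B(1+T+t)+2\nu\min\{0,\min\ell(0)\},\\
\overline u&=g+e^{BT}-e^{Bt}+\nu\|\Delta g\|_\infty(T-t),&\overline v&=\overline u+\tfrac{2\nu}\theta\log p.
\end{align*}
The first pair has $m\le1$ and is a subsolution. The second pair has $f=p$ and $r\le1$. At $\overline u$, the left side of the first equation in \eqref{reg} is at least $p+V$. At $\overline v$, the left side of \eqref{veq} is $p+V-\frac{2\nu}{\theta}\partial_tp/p+\mathcal O(\nu)$, uniformly in $B$. This is at most $p+V-2\nu$, since $\partial_tp/p\ge B/2$. So the second pair is a supersolution.

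Monotone iteration and parabolic regularity give a smooth solution between the two pairs. Thus $|u|\le C$, $f(T)\le p(T)$ and $m\le e^{C/\nu}$. Uniqueness, for \eqref{reg} and for \eqref{mfg}, follows from the Lasry-Lions argument \cite{LL}. Lemma \ref{max} and the implicit function theorem give differentiability. Finally, the bounds do not depend on $s$. Parabolic estimates for $e^{-u/2\nu}$ and $m$ therefore give compactness as $s\to0$, and every limit solves \eqref{mfg}.
\end{proof}

\section{Estimates for the adjoint system}\label{sc3}

Let $M=1+\max_Qf$ and $L_*=\log(M/s)$. Lemma \ref{density} will show that $M\le CL$. We begin with crude bounds.

\begin{lemma}\label{crude}
We have $|\nabla u|^2\le CM/\nu$ and $m\ge c\iota\nu^2/M$.
\end{lemma}
\begin{proof}
The function $\phi=e^{-u/2\nu}$ solves $\partial_t\phi+\nu\Delta\phi=W\phi$, with $|W|\le W_0:=CM/\nu$ and $\max\phi/\min\phi\le e^{C/\nu}$. Let $\Gamma_a=e^{a\nu\Delta}$. For $a\le a_0:=\min\{1/W_0,T-t\}$, comparison gives $\Gamma_a\phi(t+a)\le e\phi(t)$.

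Suppose $|\psi|\le\phi(t+a)$. Splitting the Gaussian integral at $C\nu^{-1/2}$ standard deviations gives
\[
|\nabla\Gamma_a\psi|\le C\nu^{-1}a^{-1/2}\,\Gamma_a\phi(t+a).
\]
Insert this in the formula $\phi(t)=\Gamma_{a_0}\phi(t+a_0)-\int_0^{a_0}\Gamma_a(W\phi)(t+a)\,da$. When $a_0=T-t$, use $|\nabla\phi(T)|\le C\phi(T)/\nu$ for the first term. We get $|\nabla\phi|\le C\nu^{-1}W_0^{1/2}\phi$, which is the first bound. The second follows from (P1), Duhamel's formula and $m(0)\ge\iota$.
\end{proof}

A smooth probability density $S$ on $Q$ is called \emph{admissible} if $S\le(M/s)^N$. The constant $N$ is fixed, and large compared with the exponents produced by (P2) and Lemma \ref{crude}. Consequently, the value of $u$ or of $|\nabla u|^2$ at any point is within $s$ of its average against an admissible $S$ concentrated near that point.

Fix an admissible $S$, and let $h^\pm$ solve
\begin{equation}\label{heq}
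\begin{cases}
A_-h^+=(\kappa+r)(h^+-h^-)-S/m,&h^+(0)=h^-(0),\\
A_+h^-=\kappa(h^--h^+),&h^-(T)=0.
\end{cases}
\end{equation}
This says that $\cL(h^-,h^+)=(0,-S/m)$. By Lemma \ref{max} and the strong maximum principle, $h^+>0$ on $Q$ and $h^->0$ for $t<T$. Put $\mu^\pm=mh^\pm$ and $\mu=\mu^++\mu^-$. By \eqref{ident},
\begin{equation}\label{mueq}
\begin{aligned}
\frac d{dt}\int\mu^+a&=\int\mu^+A_+a+\int a\big(S-\kappa\mu^++(\kappa+r)\mu^-\big),\\
-\frac d{dt}\int\mu^-b&=\int\mu^-A_-b+\int b\big(\kappa\mu^+-(\kappa+r)\mu^-\big).
\end{aligned}
\end{equation}
Taking $a=b=1$ shows that $\int\mu^-(t)\le\int\mu^+(t)$ and $\int\mu^+(T)=1$. For general $a,b$ we obtain the duality formula
\begin{equation}\label{dual}
\iint Sa=\int\mu^+(T)a(T)+\int\mu^+(0)(b-a)(0)-\iint\big(\mu^+\cL_+(a,b)+\mu^-\cL_-(a,b)\big).
\end{equation}
Define the dissipation
\begin{align*}
\cD={}&\nu\iint m\Big(\frac{|\nabla h^+|^2}{h^+}+\frac{|\nabla h^-|^2}{h^-}\Big)+\iint m\kappa(h^+-h^-)\log\frac{h^+}{h^-}\\
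&+\iota\iint\Big(h^-\log\frac{h^-}{h^+}-h^-+h^+\Big).
\end{align*}
All three integrands are nonnegative. We will repeatedly use the inequality $(a-b)\log(a/b)\ge(a-b)^2/\max\{a,b\}$.

\begin{lemma}\label{entropy}
We have $\cD+\nu\iint\mu\le CL_*$.
\end{lemma}
\begin{proof}
Differentiate $\int m(h^+\log h^+-h^-\log h^-)$, using \eqref{ident} and \eqref{heq}. With Jensen's inequality, this gives
\begin{equation}\label{ent1}
\cD=\iint S(1+\log h^+)-\int(mh^+\log h^+)(T)\le C+\log\Big(\|S/m\|_\infty\iint\mu^+\Big).
\end{equation}
Next let $a=C_1-u-(1+\|V\|_\infty)(T-t)$, with $C_1$ chosen so that $1\le a\le C$. Then $A_+a\ge1+f$, and the first line of \eqref{mueq} gives
\[
\iint\mu^+(1+f)\le C+C\iint\kappa(\mu^+-\mu^-)_+\le C+C\Big(\frac\cD\nu\iint\mu^+f\Big)^{1/2}.
\]
Hence $\iint\mu\le2\iint\mu^+\le C(1+\cD)/\nu$. By \eqref{ent1} and Lemma \ref{crude}, $\cD\le CL_*+\log(1+\cD)$, and the lemma follows.
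\end{proof}

Differentiating the equations for $u$ and $v$ gives
\begin{equation}\label{diff}
\cL(\partial_tu,\partial_tv)=0,\qquad\cL(\partial_iu,\partial_iv)=(-\partial_iV,\partial_iV).
\end{equation}
Therefore the pair $\mathbf e=(\frac12|\nabla u|^2-V,\frac12|\nabla v|^2-V)$ satisfies
\begin{equation}\label{bern}
\cL_+\mathbf e\ge\nu|\nabla^2u|^2+\theta fZ-K_0\nu,\qquad\cL_-\mathbf e\ge\nu|\nabla^2v|^2+\theta fZ-K_0\nu.
\end{equation}

\begin{lemma}\label{density}
We have $M\le CL$. Consequently $L_*\le CL$ and $|\ell|\le CL$, and $h^\pm$ are polynomially bounded.
\end{lemma}
\begin{proof}
\emph{Step 1: a barrier.} Let $\Upsilon=(\Upsilon_+,\Upsilon_-)$ solve $\cL_\pm\Upsilon=-\nu$, with $\Upsilon_+(T)=0$ and $\Upsilon_-(0)=\Upsilon_+(0)$. Then $0\le\Upsilon_\pm\le\|\Upsilon_+\|_\infty+\nu T$. For every admissible $S$, \eqref{dual} gives $\iint S\Upsilon_+=\nu\iint\mu\le CL_*$.

By (P2), $\|\Upsilon_+\|_{C^{1/4}}\le C(M/\nu)^C(1+\|\Upsilon_+\|_\infty)$. Concentrating $S$ near a maximum point of $\Upsilon_+$ therefore gives $\Upsilon_\pm\le CL_*$. By Lemma \ref{max}, also $h^\pm\le CL_*\|S/m\|_\infty/\nu$.

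\emph{Step 2: a subsolution.} Let $(\pi_+,\pi_-)=\mathbf e-(\partial_tu,\partial_tv)$, so that
\[
\pi_+=f+\nu\Delta u,\qquad\pi_-=f-\nu\Delta v-2\nu r.
\]
By Lemma \ref{exist}, $\pi_+(T)\le C$. By \eqref{diff} and \eqref{bern}, the pair $P=\pi-(K_0+1)\Upsilon$ satisfies
\begin{equation}\label{Pineq}
\cL_\pm P\ge\nu+\frac{(\pi_\pm-f)_+^2}{d\nu}.
\end{equation}
Let $C_0=e^{d+1}(1+\max m(0))$, and let $t_1$ be the largest time in $(0,\nu]$ such that $m\le C_0$ on $[0,t_1]$. Put $B(t)=d\nu(1/t-1/t_1)_+$. We claim that
\[
P_\pm-B\le C_0^\theta+\max(\pi_+(T))_++d\nu/t_1.
\]
If not, consider a maximum over both components. It occurs at some $t>0$. If it is attained by $P_+$, then $t<T$ and $\cL_+P\le0$ there. If it is attained by $P_-$, then $\cL_-P\le d\nu t^{-2}\mathbf 1_{\{t\le t_1\}}$ there, while $\pi_--f\ge d\nu/t$ in case $t\le t_1$. Both cases contradict \eqref{Pineq}. Hence
\[
\pi_\pm\le X+B,\qquad X:=CL_*+d\nu/t_1.
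\]

\emph{Step 3: a lower bound on $t_1$.} On $(0,t_1]$ we have $\kappa\le C/\nu$, so
\[
A_+\pi_+-\kappa(\pi_+-X)\ge-\kappa B-K_0\nu\ge-C/t.
\]
Comparison gives $\nu\Delta u\le\pi_+\le X+C\log(t_1/t)$. The maximum principle for the equation of $m$ then yields
\[
\max m(t_1)\le(1+\max m(0))\exp(d+CL_*t_1/\nu).
\]
If $t_1<\nu$, the left side equals $C_0$. In either case $t_1\ge c\nu/L_*$, so $\pi_\pm\le CL_*$ for $t\ge t_1$.

Finally, $\pi_++\pi_-=2f-2\nu^2\Delta\ell-2\nu r$. At a spatial maximum of $m(t)$ with $m\ge1$, this is at least $2f-2$. Thus $M\le C\log(M/s)$, which implies $M\le CL$.
\end{proof}

The next lemma shows that the adjoint hardly sees the added agents.

\begin{lemma}\label{small}
If $K$ is large enough, then
\[
\iota\iint h^-\le s,\qquad\iota\iint h^+\lesssim1,\qquad s\int\mu(0)m(0)^{-\gamma}\lesssim\nu^{-C}s^\gamma.
\]
\end{lemma}
\begin{proof}
Let $n$ solve $\partial_tn-\nu\Delta n-\dv(n\nabla u)+\kappa n=j$. We take either $(n(0),j)=(0,\iota)$ and $\epsilon=\iota$, or $(n(0),j)=(sm(0)^{1-\gamma},0)$ and $\epsilon=s$.

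In both cases $0\le n\le m$ and $\int n\le C\epsilon$. By (P1), $n\lesssim\nu^{-C}\epsilon$. Since $n/m\le(n/m)^\gamma$ and $\kappa\lesssim m^\gamma/\nu$, testing with $h^-$ gives
\[
\int n(0)h^-(0)+\iint jh^-=\iint\mu^+\kappa\frac nm\lesssim\nu^{-C}\epsilon^\gamma.
\]
The exponent of $\nu$ does not depend on $K$, and $\nu\ge s/2$. This proves the first and third bounds. The second follows because the last term of $\cD$ dominates $\iota\iint(\sqrt{h^+}-\sqrt{h^-})^2$.
\end{proof}

We measure the cancellation between $\mu^+$ and $\mu^-$ by
\[
F=\frac{(h^+-h^-)^2}{h^++h^-},\qquad\text{so that}\qquad(\mu^+-\mu^-)^2=\mu\,mF.
\]

\begin{lemma}\label{Flemma}
We have $mD_tF=\nu\dv(m\mathbf j)+\mathcal R$, where $|\mathbf j|\le3(|\nabla h^+|+|\nabla h^-|)$ and $\iint|\mathcal R|\lesssim1$. Moreover,
\[
\sup_t\int mF+\iint m(\kappa+r)F\lesssim1.
\]
\end{lemma}
\begin{proof}
The bound on $\iint m(\kappa+r)F$ follows from Lemmas \ref{entropy} and \ref{small}. Let subscripts denote derivatives with respect to $h^\pm$. By \eqref{heq}, the identity holds with $\mathbf j=F_+\nabla h^+-F_-\nabla h^-$ and
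\begin{align*}
\mathcal R={}&\nu m\big(F_{--}|\nabla h^-|^2-F_{++}|\nabla h^+|^2\big)-m\kappa(h^+-h^-)(F_++F_-)\\
&+F_+\big(S-\iota(h^+-h^-)\big).
\end{align*}
Here $|F_\pm|\le3$, $|F_{\pm\pm}|\le8/(h^++h^-)$ and $F_++F_-=-2F/(h^++h^-)$. Hence $\iint|\mathcal R|\lesssim1$. Since $F(0)=0$, \eqref{ident} gives the bound on $\int mF$.
\end{proof}

\section{Estimates near the vacuum}\label{sc4}

\begin{lemma}\label{dlss}
Let $0\le\gamma'\le1/2$ and $\alpha=1-\gamma'$. For a smooth function $\rho=e^y$ on $\mathbb T^d$,
\[
\int\rho^\alpha\Delta\big(\Delta y+\tfrac12|\nabla y|^2\big)\ge c(1-2\gamma')\int\rho^\alpha\big(|\nabla^2y|^2+|\nabla y|^4\big).
\]
\end{lemma}
\begin{proof}
Write the left side as $\alpha I$, and let $b=\int\rho^\alpha\nabla^2y(\nabla y,\nabla y)$. The identity $\rho\nabla(\Delta y+\frac12|\nabla y|^2)=\dv(\rho\nabla^2y)$ gives
\[
I=\int\rho^\alpha|\nabla^2y|^2-\gamma'b.
\]
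Moving the Laplacian onto $\rho^\alpha$ instead gives
\[
I=\int\rho^\alpha(\Delta y+\alpha|\nabla y|^2)^2+(1-2\gamma')b.
\]
Eliminating $b$, we get $\alpha I\ge(1-2\gamma')\int\rho^\alpha|\nabla^2y|^2$. Finally, $\int\dv(\rho^\alpha|\nabla y|^2\nabla y)=0$ and the Cauchy-Schwarz inequality give $\int\rho^\alpha|\nabla y|^4\le C\int\rho^\alpha|\nabla^2y|^2$.
\end{proof}

\begin{definition}
A smooth function $\zeta:Q\to[0,1]$ has \emph{energy at most $\cE$} if, for one choice of sign, $A_\pm\zeta=\xi_1+\xi_2$ with
\[
\int(m\zeta)(T)+\iint m\Big(\nu\frac{|\nabla\zeta|^2}\zeta+r\zeta+|\xi_1|+\frac{\xi_2^2}{\kappa\zeta}\Big)\le\cE.
\]
We use the convention $0/0=0$.
\end{definition}

We treat two cases at once:
\begin{align*}
\text{(I)}\quad&\tau=t+\nu,&J^2&=\tau^{-2}+\mathbf 1_{\{t\ge\nu\}}(Z^2+\kappa Z);\\
\text{(II)}\quad&\tau=1,&J^2&=1+Z^2+\kappa Z.
\end{align*}
Since $\gamma\le\theta$, Lemma \ref{density} lets us fix $\lambda_0=CL/\nu$ such that $\lambda_0m^\gamma/\tau\ge\kappa$. For $\lambda\ge\lambda_0$, put $\Theta=\lambda m^\gamma/\tau$.

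\begin{theorem}\label{key}
Let $\zeta$ have energy at most $\cE$, and in case \textup{(II)} assume $\zeta(0)=0$. If $\lambda$ and $1/\cE$ are polynomially bounded, then
\begin{equation}\label{key1}
\iint_{\{\zeta=1\}}m\min\{J^2/\Theta,\Theta\}\lesssim\cE.
\end{equation}
In case \textup{(I)} we also have
\begin{equation}\label{key2}
\int_{\{\zeta(0)=1\}}m(0)\min\{m(0)^{-\gamma}/\lambda,1\}\lesssim\cE.
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: regularization of the cutoff.} Let $\eta=s^{N'}$. We take $N'$ so large that all terms below of size $s^{-C}\eta^{1/2}|\log\eta|^C$ are at most $\cE$. Set $\bar\zeta=\zeta+\eta$. With $q^\pm=\log(k^\pm/\bar\zeta)$, solve the two scalar equations
\begin{equation}\label{keq}
\begin{aligned}
A_-k^+&=\Theta k^+q^++r(k^+-\eta),&k^+(0)&=\bar\zeta(0),\\
A_+k^-&=\Theta k^-q^-,&k^-(T)&=\eta.
\end{aligned}
\end{equation}
The constants $\eta$ and $2$ are sub- and supersolutions. So there are smooth solutions with $\eta\le k^\pm\le2$ and $|q^\pm|\le CL$.

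Let $\Phi^\pm=k^\pm-\bar\zeta-\bar\zeta q^\pm\ge0$. We claim that
\begin{equation}\label{kenergy}
\int(m\Phi^-)(0)+\sum_\pm\iint m\big(\nu\bar\zeta|\nabla q^\pm|^2+\Theta(k^\pm-\bar\zeta)q^\pm\big)\lesssim\cE.
\end{equation}
For the sign $+$, dropping superscripts, \eqref{ident} and \eqref{keq} give
\begin{align*}
\frac d{dt}\int m\Phi={}&-\nu\int m\nabla q\cdot(\bar\zeta\nabla q+\nabla\zeta)-\int m\Theta(k-\bar\zeta)q\\
&-\int mqD_t\zeta+\int mr\big(\eta(1-\bar\zeta/k)-\bar\zeta q\big).
\end{align*}
The last integrand is at most $CLmr\bar\zeta$. By the definition of $A_\pm$,
\[
\Big|\int mqD_t\zeta\Big|\le\nu\int m|\nabla q||\nabla\zeta|+\int m|q|(|\xi_1|+|\xi_2|).
\]
Since $\Theta(k-\bar\zeta)q\ge c\kappa\bar\zeta q^2/L$, Young's inequality absorbs the terms containing $\nabla q$ and $\xi_2$. Now integrate from $\Phi^+(0)=0$.

For the sign $-$, the quantity $-\frac d{dt}\int m\Phi$ equals the same first two terms plus $\int mqD_t\zeta-\int mr\Phi$. We integrate from $\Phi^-(T)\le CL\bar\zeta(T)$. This proves \eqref{kenergy}.

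\emph{Step 2: displacement convexity.} Put $\gamma'=\gamma(1-1/L)$ and $\alpha=1-\gamma'$. Then $1-d\gamma'\ge1/L$ and $1-2\gamma'\ge1/L$. Also $m^{\gamma'}\asymp m^\gamma$, because $|\ell|\le CL$. Define
\begin{gather*}
\rho=e^y=mk^+k^-,\qquad w=\tfrac12(u+v)+\nu\log(k^+/k^-),\\
R^+=\Theta q^+-r\eta/k^+,\qquad R^-=\Theta q^-.
\end{gather*}
The functions $u-2\nu\log k^-$ and $v+2\nu\log k^+$ solve the equations of $u$ and $v$, with right sides $f+V+2\nu R^-$ and $f+V+2\nu R^+$ respectively. Their difference and their average give
\begin{align*}
\partial_ty-\nabla w\cdot\nabla y&=\Delta w-(R^+-R^-),\\
\partial_tw-\tfrac12|\nabla w|^2&=\nu^2\big(\Delta y+\tfrac12|\nabla y|^2\big)-f-V-\nu(R^++R^-).
\end{align*}
Thus $Y(t)=\int\rho^\alpha$ and $U(t)=\int\rho^\alpha\Delta w$ satisfy
\begin{align}
Y'={}&-\gamma'U-\alpha\int\rho^\alpha(R^+-R^-),\label{Yeq}\\
U'={}&\int\rho^\alpha\big(|\nabla^2w|^2-\gamma'(\Delta w)^2-\alpha(R^+-R^-)\Delta w\big)\notag\\
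&+\nu^2\int\rho^\alpha\Delta\big(\Delta y+\tfrac12|\nabla y|^2\big)-\int\rho^\alpha\Delta\big(f+V+\nu(R^++R^-)\big).\label{Ueq}
\end{align}
Since $(\Delta w)^2\le d|\nabla^2w|^2$, the first integral in \eqref{Ueq} is at least $-CL\int\rho^\alpha(R^+-R^-)^2$. Lemma \ref{dlss} applies to the second.

For the third, write $q=(q^+,q^-)$ and $\chi=\exp(-|q|^2)$, and split $f=\chi f+(1-\chi)f$. Let $\tilde R=R^++R^-+(1-\chi)f/\nu$, and note that $(1-\chi)f/\nu\le C\Theta|q|$. Then
\[
-\nu\int\rho^\alpha\Delta\tilde R=-\nu\alpha\int\rho^\alpha\tilde R\,(\Delta y+\alpha|\nabla y|^2),
\]
which the second integral absorbs at the cost of $CL\int\rho^\alpha\tilde R^2$. Also,
\[
-\int\rho^\alpha\Delta(\chi f)=\alpha\int\rho^\alpha\chi f\,\nabla y\cdot\big(\theta\nabla\ell-\nabla|q|^2\big),
\]
where
\begin{equation}\label{lsplit}
\nabla\ell=\nabla y-\nabla q^+-\nabla q^--2\nabla\log\bar\zeta.
\end{equation}
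Young's inequality now gives
\begin{equation}\label{Uineq}
U'\ge\frac cL\int\rho^\alpha\big(\nu^2|\nabla y|^4+\chi f|\nabla y|^2\big)-K_0Y-CL\int\rho^\alpha E,
\end{equation}
where
\[
E=\Theta^2|q|^2+(r\eta/k^+)^2+\chi f(1+|q|^2)\big(|\nabla q|^2+|\nabla\log\bar\zeta|^2\big).
\]

\emph{Step 3: the error term.} Since $\alpha\ge1/2$ and $k^\pm\le2$,
\[
\tau\rho^\alpha\le C\frac\lambda\Theta\,m\sqrt{k^+k^-}=C\frac\lambda\Theta\,m\bar\zeta\,e^{(q^++q^-)/2}.
\]
Distinguishing whether or not $\max q^\pm\le1$, and using $|q|\le CL$, we find
\[
e^{(q^++q^-)/2}|q|^2\lesssim\sum_\pm(e^{q^\pm}-1)q^\pm.
\]
Moreover $e^{(q^++q^-)/2}\chi(1+|q|^2)\le C$ and $f\le C\nu\Theta$, while $\rho^\alpha(r\eta/k^+)^2\le s^{-C}\eta^{1/2}$. By \eqref{kenergy},
\begin{equation}\label{Ebound}
\iint\tau\rho^\alpha E\lesssim\lambda\cE.
\end{equation}

\emph{Step 4: integration in time.} Let $a_0=(K_0+1)^{1/2}$. Take $\omega=t\tau^{1/L}e^{a_0t}$ in case (I), and $\omega=e^{a_0t}$ in case (II). Since $\tau^{1/L}\asymp1$, in both cases
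\[
0\le\omega\le C\tau,\qquad\omega'\asymp1,\qquad\omega''\ge K_0\omega+\frac c{L\tau}.
\]
Let $t_0=(\|\Theta\|_\infty\log(2/\eta))^{-1}$. By \eqref{keq}, $k^-\le e\eta$ on $[T-t_0,T]$. In case (II), also $k^+\le e\eta$ on $[0,t_0]$. On these intervals, cut off $\omega$ so that $\omega$ and $\omega'$ vanish at $T$, and in case (II) also at $0$. There $\rho^\alpha\lesssim\eta^{1/2}$, so the terms created by the cutoff are at most $\cE$.

Two integrations by parts and \eqref{Yeq} give
\[
\gamma'\int_0^T\omega U'\,dt+\omega'(0)Y(0)+\int_0^T\omega''Y\,dt=\alpha\iint\omega'\rho^\alpha(R^+-R^-).
\]
Away from the cutoff, bound the last integrand by $c\rho^\alpha/(2L\tau)+CL\tau\rho^\alpha E$. Then \eqref{Uineq} and \eqref{Ebound} yield
\begin{equation}\label{rhobound}
\omega'(0)Y(0)+\iint\rho^\alpha\Big(\frac1\tau+\omega\big(\nu^2|\nabla y|^4+\chi f|\nabla y|^2\big)\Big)\lesssim\lambda\cE.
\end{equation}

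\emph{Step 5: return to $m$.} On $\{\zeta=1,|q|>1\}$, \eqref{kenergy} gives $\iint m\Theta\lesssim\cE$.

The set $\{\zeta=1,|q|\le1\}$ does not meet the cutoff intervals. On it, $\chi\asymp1$ and $m/\Theta\asymp\tau\rho^\alpha/\lambda$. Also $\nabla\zeta=0$ there, so \eqref{lsplit} gives $Z\le2\nu|\nabla y|^2+4\nu|\nabla q|^2$. Since $\kappa\le\Theta$, on this set
\[
m\min\Big\{\frac{J^2}\Theta,\Theta\Big\}\le\frac C\lambda\rho^\alpha\Big(\frac1\tau+\omega\big(\nu^2|\nabla y|^4+\chi f|\nabla y|^2\big)\Big)+C\nu m|\nabla q|^2.
\]
Now \eqref{key1} follows from \eqref{rhobound} and \eqref{kenergy}.

For \eqref{key2}, recall that $q^+(0)=0$. Where $|q^-(0)|\le1$, use the bound on $Y(0)$. Elsewhere on $\{\zeta(0)=1\}$ we have $\Phi^-(0)\ge c$, and we use \eqref{kenergy}.
\end{proof}

We apply the theorem to the dyadic level sets of $h^\pm$.

\begin{corollary}\label{corI}
In case \textup{(I)}, for polynomially bounded $\lambda\ge\lambda_0$,
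\begin{equation}\label{mubound}
\iint\mu\min\{J^2/\Theta,\Theta\}\lesssim1,\qquad s\int\mu(0)m(0)^{-\gamma}\lesssim1.
\end{equation}
\end{corollary}
\begin{proof}
Let $\varphi:\mathbb R\to[0,1]$ be the square of a smooth function, equal to $1$ on $[1,2]$ and supported in $[1/2,4]$. For $\zeta=\varphi(h^+/H)$,
\[
A_-\zeta=\frac{\varphi'}H\Big((\kappa+r)(h^+-h^-)-\frac Sm\Big)+\frac{\nu\varphi''}{H^2}|\nabla h^+|^2.
\]
Let $\xi_2=H^{-1}\varphi'\kappa(h^+-h^-)\mathbf 1_{\{h^-\le8H\}}$, and let $\xi_1$ be the remainder. We have $(\varphi')^2\le C\varphi$. Where $\varphi'\ne0$ and $h^->8H$, we have $\log(h^-/h^+)\ge\log2$. Lemmas \ref{entropy} and \ref{small} therefore show that $\zeta$ has energy $\lesssim1/H$. The same holds for $\varphi(h^-/H)$, using $A_+$.

Multiply \eqref{key1} and \eqref{key2} by $H$, and sum over the $\mathcal O(L)$ dyadic values $H\in[s^{C},s^{-C}]$. For large $C$, the set $\{h^\pm\le s^C\}$ contributes at most $1$, and larger values of $h^\pm$ do not occur by Lemma \ref{density}. This gives the first bound. For the second, take $\lambda=\lambda_0\lesssim1/s$ and use $m(0)^{-\gamma}\le1/s$.
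\end{proof}

\begin{corollary}\label{corB}
If $\nu\le s\le2\nu$, then $Z\lesssim1/\nu$ and
\begin{equation}\label{hess}
\iint\big(\nu\mu^+|\nabla^2u|^2+\nu\mu^-|\nabla^2v|^2+\mu fZ\big)\lesssim1.
\end{equation}
\end{corollary}
\begin{proof}
Apply \eqref{dual} to $(a,b)=\mathbf e$. By \eqref{init},
\[
\nu|\nabla\ell(0)|\le C,\qquad|b-a|(0)\le C\nu m(0)^{-\gamma}(1+\|\nabla u\|_\infty).
\]
Let $I$ be the left side of \eqref{hess}. Then \eqref{bern}, \eqref{mubound} and Lemma \ref{entropy} give
\[
\iint S|\nabla u|^2+I\lesssim1+\|\nabla u\|_\infty
\]
for every admissible $S$. Concentrating $S$ near a maximum of $|\nabla u|$ gives $\|\nabla u\|_\infty\lesssim1$, and hence \eqref{hess}.

By \eqref{diff} and the scalar maximum principle, $\|\nabla v\|_\infty\le\|\nabla u\|_\infty+C$. Finally, $Z=|\nabla v-\nabla u|^2/(4\nu)$.
\end{proof}

\begin{corollary}\label{corsplit}
Let $\nu\le s\le2\nu$. In case \textup{(I)}, let $\Omega=Q$. In case \textup{(II)}, assume $c_0:=\frac12\min m_0>0$ and let $\Omega=\{m\le c_0\}$. In each case there is a partition $\Omega=\Omega_1\cup\Omega_2$ such that
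\begin{equation}\label{split}
\iint_{\Omega_1}\mu J+\nu\iint_{\Omega_2}\mu\,\tau m^{-\gamma}J^2\lesssim1.
\end{equation}
\end{corollary}
\begin{proof}
We first check that $\iint_\Omega\mu\min\{J^2/\Theta,\Theta\}\lesssim1$ in case (II) as well. Take $\zeta=\varphi(h^+/H)\psi(\ell)$, where $\psi\in[0,1]$ is the square of a smooth function, equal to $1$ for $m\le c_0$ and to $0$ for $m\ge2c_0$. Then $\zeta(0)=0$. By \eqref{ident}, the new terms in $A_-\zeta$ are
\[
-\varphi\psi'\Delta u+\varphi\big((\psi'+\psi'')Z-\psi'r\big)+\frac{2\nu}H\varphi'\psi'\,\nabla h^+\cdot\nabla\ell.
\]
They are supported where $f\asymp1$ and $h^+\asymp H$. Add the first to $\xi_2$ and the others to $\xi_1$. By \eqref{hess}, the energy is still $\lesssim1/H$. For $h^-$, the operator $A_+$ produces $\Delta v$, which \eqref{hess} controls against $\mu^-$. Now sum over $H$ as before.

In both cases let $\Omega_2=\Omega\cap\{J\le\lambda_0m^\gamma/\tau\}$. The choice $\lambda=\lambda_0$ bounds the second term of \eqref{split}. At each point of $\Omega_1$ we have $\Theta\le J<2\Theta$ for some $\lambda=2^j\lambda_0$. Since $J$ and $1/m$ are polynomially bounded, $0\le j\le CL$. Summing over $j$ bounds the first term.
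\end{proof}

\section{Convergence of $u^\beta$}\label{sc5}

Let $\delta=\sigma$ if $\min m_0>0$, and $\delta=\sigma/(1+\sigma)$ otherwise.

\begin{proposition}\label{dnu}
If $\nu\le s\le2\nu$ and $S$ is admissible, then
\[
\Big|\iint S\,\partial_\nu u\Big|\lesssim\nu^{(\delta-1)/2}.
\]
\end{proposition}
\begin{proof}
Let $a=\partial_\nu u+\ell$ and $b=\partial_\nu v-\ell$. Then $a(T)=\ell(T)$, and $b-a=2\nu\partial_\nu\ell$ vanishes at $t=0$. Differentiating \eqref{reg} and \eqref{veq} gives
\[
A_+\partial_\nu u=-\Delta u-\kappa(b-a),\qquad A_-\partial_\nu v=-\Delta v-2r+(\kappa+r)(b-a).
\]
By \eqref{ident}, the two sources are opposite:
\[
\cL_\pm(a,b)=\pm(2\nu\Delta\ell+Z+r).
\]
Insert this in \eqref{dual} and integrate $\Delta\ell$ by parts. With $\mathcal T=\iint(\mu^+-\mu^-)Z$, we obtain
\begin{align*}
\iint S\partial_\nu u={}&\int\mu^+(T)\ell(T)-\iint S\ell-\iota\iint(h^+-h^-)\\
&+\mathcal T+2\nu\iint m\nabla(h^+-h^-)\cdot\nabla\ell.
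\end{align*}
Put $\mathcal N=\iint\mu Z$. By Cauchy-Schwarz and Lemma \ref{entropy},
\begin{equation}\label{CS}
\nu\iint m|\nabla h^\pm||\nabla\ell|\lesssim\mathcal N^{1/2}.
\end{equation}
Hence $|\iint S\partial_\nu u|\lesssim1+|\mathcal T|+\mathcal N^{1/2}$. It remains to estimate $\mathcal T$ and $\mathcal N$.

\emph{Positive initial density.} We use case (II). By \eqref{hess} and \eqref{split}, $\iint_{Q\setminus\Omega_2}\mu Z\lesssim1$. Since $m^\gamma=f^\sigma\le C\nu^\sigma(1+\kappa)$, \eqref{split} also gives
\[
\iint_{\Omega_2}\frac{\mu J^2}{1+\kappa}\lesssim\nu^{\sigma-1}.
\]
As $(1+\kappa)Z\le J^2$, we get $\mathcal N\lesssim\nu^{\sigma-1}$. By Lemma \ref{Flemma},
\[
|\mathcal T|\lesssim1+\Big(\iint m(1+\kappa)F\Big)^{1/2}\Big(\iint_{\Omega_2}\frac{\mu J^2}{1+\kappa}\Big)^{1/2}\lesssim\nu^{(\sigma-1)/2}.
\]

\emph{General initial density.} We use case (I), in which $Z\lesssim J\le\tau J^2$ by Corollary \ref{corB}. Let $\varepsilon=\nu^{1/(1+\sigma)}$. On $\{f\le2\varepsilon\}$ we have $m^\gamma/\nu\le C/\varepsilon$. Lemma \ref{Flemma} gives $\iint mF/\tau\lesssim1$. Thus \eqref{split} and Cauchy-Schwarz yield
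\begin{equation}\label{low}
\iint_{\{f\le2\varepsilon\}}\mu Z\lesssim\varepsilon^{-1},\qquad\iint_{\{f\le2\varepsilon\}}|\mu^+-\mu^-|Z\lesssim\varepsilon^{-1/2}.
\end{equation}
Together with \eqref{hess}, this shows that $\mathcal N\lesssim\varepsilon^{-1}$.

Let $\psi(\ell)\in[0,1]$ be smooth, equal to $0$ for $f\le\varepsilon$ and to $1$ for $f\ge2\varepsilon$, with $|\psi'|\le C$. Let $\Psi$ be its primitive vanishing at $-\infty$, so that $|\Psi(\ell)|\le CL$. Averaging the two expressions for $Z$ in \eqref{ident} with weights $h^\pm/(h^++h^-)$ gives
\[
(h^+-h^-)Z=\nu(h^+-h^-)\Delta_m\ell-F(D_t\ell-r)+(h^+-h^-)\frac{h^+\Delta u-h^-\Delta v}{h^++h^-}.
\]
We integrate the three terms against $m\psi(\ell)$.

After an integration by parts, the first is $\lesssim\varepsilon^{-1/2}$ in absolute value, by \eqref{CS} and \eqref{low}.

For the second, \eqref{ident} and Lemma \ref{Flemma} give
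\[
\iint mF\psi D_t\ell=\int(mF\Psi)(T)-\iint\Psi(\mathcal R+mrF)+\nu\iint m\psi\,\nabla\ell\cdot\mathbf j.
\]
So its absolute value is $\lesssim1+\mathcal N^{1/2}$.

The third is at most
\[
C\Big(\iint_{\{f\ge\varepsilon\}}mF\Big)^{1/2}\Big(\iint\mu^+|\Delta u|^2+\mu^-|\Delta v|^2\Big)^{1/2}\lesssim\Big(\frac\nu\varepsilon\Big)^{1/2}\nu^{-1/2}
\]
in absolute value, by Lemma \ref{Flemma} and \eqref{hess}. Combining these bounds with \eqref{low}, we conclude that $|\mathcal T|+\mathcal N^{1/2}\lesssim\varepsilon^{-1/2}=\nu^{(\delta-1)/2}$.
\end{proof}

\begin{theorem}\label{main}
Let $d\ge1$, $\theta>0$ and $T>0$, and let Assumption \ref{ass} hold. As $\beta\to0$, $u^\beta$ converges uniformly on $[0,T]\times\mathbb T^d$ to the value function $u$ of a weak solution of \eqref{mfg} with $\beta=0$. For small $\beta$,
\[
\|u^\beta-u\|_{L^\infty([0,T]\times\mathbb T^d)}\le C\beta^{1+\delta}|\log\beta|^C,
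\]
where, with $\sigma=\min\{1,1/(\theta\max\{d,2\})\}$,
\begin{enumerate}
\item $\delta=\sigma$ if $\min m_0>0$;
\item $\delta=\sigma/(1+\sigma)$ in general.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $u_{\nu,s}$ for the solution of \eqref{reg}. We first remove the regularization. The pair $(a,b)=(\partial_su,\partial_sv)$ satisfies
\[
\cL(a,b)=(0,-2\nu Kr/s),\qquad a(T)=0,\qquad(b-a)(0)=2\nu\partial_s\ell(0).
\]
By \eqref{dual}, \eqref{init}, Lemma \ref{small} and \eqref{mubound},
\[
s\Big|\iint S\,\partial_su\Big|\lesssim\nu\min\{1,\nu^{-C}s^\gamma\}.
\]
Given a point of $Q$, choose $S\le s^{-N}$ concentrated near it. This $S$ is admissible for all parameters in $[s/2,s]$. By (P2) and Lemma \ref{density}, it recovers the point values of the corresponding solutions up to $Cs$. Integrating over $[s/2,s]$ gives
\[
\|u_{\nu,s}-u_{\nu,s/2}\|_\infty\le C|\log s|^C\,\nu\min\{1,\nu^{-C}s^\gamma\}+Cs.
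\]
Sum over dyadic values of $s$ and use Lemma \ref{exist}. For $\nu\le s\le2\nu$ we obtain
\begin{equation}\label{remove}
\|u_{\nu,s}-u^\beta\|_\infty\le C\nu|\log\nu|^C.
\end{equation}

Now let $\nu'=(\beta')^2/2\in[\nu/2,\nu]$, and fix $s=\nu$. Proposition \ref{dnu} applies to every viscosity in $[\nu',\nu]$. Integrate it with the same choice of $S$, and use \eqref{remove} at both endpoints. This gives
\[
\|u^\beta-u^{\beta'}\|_\infty\le C\nu^{(1+\delta)/2}|\log\nu|^C.
\]
A dyadic sum shows that $u^\beta$ is Cauchy in $C(Q)$ and converges at the stated rate. The result recalled in Section \ref{sc2} identifies the limit.
\end{proof}

\section{An example}\label{sc6}

The exponent $2$ cannot be exceeded, even for smooth positive data.

\begin{proposition}\label{lower}
Let $m_0$ be smooth, positive and nonconstant, and take $V=-m_0^\theta$ and $g=0$. Then $u=0$, and $\|u^\beta\|_\infty\ge c\beta^2$ for small $\beta$.
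\end{proposition}
\begin{proof}
The pair $(0,m_0)$ solves the first-order system, so $u=0$ by uniqueness. Put $\epsilon=\|u^\beta\|_\infty$, $n=m^\beta-m_0$ and $p=(m^\beta)^\theta-m_0^\theta$. Then
\begin{equation}\label{ex}
\begin{aligned}
-\partial_tu^\beta-\nu\Delta u^\beta+\tfrac12|\nabla u^\beta|^2&=p,\\
\partial_tn-\nu\Delta n-\dv(m^\beta\nabla u^\beta)&=\nu\Delta m_0.
\end{aligned}
\end{equation}
Differentiating $\int u^\beta n$ gives
\[
\iint\Big(pn+\tfrac12(m^\beta+m_0)|\nabla u^\beta|^2\Big)=\nu\iint u^\beta\Delta m_0\le C\epsilon.
\]
Since $m_0\asymp1$, we have the pointwise inequality
\[
|p-\theta m_0^{\theta-1}n|+\frac{n^2}{m^\beta+m_0}\le Cpn.
\]
In particular $\iint|n||\nabla u^\beta|\le C\epsilon$. For smooth $\psi$, the first equation in \eqref{ex} gives $|\iint p\psi|\le C_\psi\epsilon$. The pointwise inequality then gives $|\iint n\psi|\le C_\psi\epsilon$.

Test the second equation with $\varphi=(T-t)m_0$:
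\[
\nu\iint\varphi\Delta m_0=-\iint n(\partial_t\varphi+\nu\Delta\varphi)-\iint u^\beta\dv(m_0\nabla\varphi)+\iint n\nabla u^\beta\cdot\nabla\varphi.
\]
The right side is $\mathcal O(\epsilon)$, and the left side equals $-\frac12\nu T^2\int|\nabla m_0|^2$.
\end{proof}

\section{Conclusion}\label{sc7}

Under Assumption \ref{ass}, the value function of a quadratic MFG with power coupling converges uniformly, and strictly faster than $\mathcal O(\beta)$. For $m_0>0$ and $\theta\le1/\max\{d,2\}$, Theorem \ref{main} and Proposition \ref{lower} determine the optimal rate up to logarithms. Three questions remain open.
\begin{enumerate}
\item What is the optimal exponent for larger $\theta$, or when $m_0$ vanishes? The restriction $\gamma\le1/d$ is McCann's condition. The restriction $\gamma\le1/2$ is used in Lemma \ref{dlss} and in Step 3 of Theorem \ref{key}.
\item What is the correct power of the logarithm? We have not tracked it.
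\item Does the result extend to non-quadratic or non-separable local Hamiltonians? For these, the substitution $v=u+2\nu\log m$ no longer gives the maximum principle of Lemma \ref{max}.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{Aronson} D. G. Aronson. Non-negative solutions of linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa}, 22, 1968.
\bibitem{CGT} F. Cagnetti, D. Gomes, and H. V. Tran. Adjoint methods for obstacle problems and weakly coupled systems of PDE. \emph{ESAIM Control Optim. Calc. Var.}, 19, 2013.
\bibitem{CGPT} P. Cardaliaguet, P. J. Graber, A. Porretta, and D. Tonon. Second order mean field games with degenerate diffusion and local coupling. \emph{NoDEA}, 22, 2015.
\bibitem{CLLP} P. Cardaliaguet, J.-M. Lasry, P.-L. Lions, and A. Porretta. Long time average of mean field games. \emph{Netw. Heterog. Media}, 7, 2012.
\bibitem{CMP} P. Cardaliaguet, S. Munoz, and A. Porretta. Free boundary regularity and support propagation in mean field games and optimal transport. \emph{J. Math. Pures Appl.}, 2024.
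\bibitem{CD} L.-P. Chaintron and S. Daudin. Optimal rate of convergence in the vanishing viscosity for quadratic Hamilton-Jacobi equations. Preprint, 2025.
\bibitem{CiG} G. Ciampa and A. Goffi. On the rate of the vanishing viscosity approximation for mean field games with nonlocal coupling. arXiv:2607.07526, 2026.
\bibitem{CG} M. Cirant and A. Goffi. Convergence rates for the vanishing viscosity approximation of Hamilton-Jacobi equations: the convex case. Preprint, 2025.
\bibitem{Conforti} G. Conforti. A second order equation for Schr\"odinger bridges with applications to the hot gas experiment and entropic transportation cost. \emph{Probab. Theory Related Fields}, 174, 2019.
\bibitem{Evans} L. C. Evans. Adjoint and compensated compactness methods for Hamilton-Jacobi PDE. \emph{Arch. Ration. Mech. Anal.}, 197, 2010.
\bibitem{GS} D. Gomes and T. Seneci. Displacement convexity for first-order mean-field games. arXiv:1807.07090, 2018.
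\bibitem{Gueant} O. Gu\'eant. Mean field games equations with quadratic Hamiltonian: a specific approach. \emph{Math. Models Methods Appl. Sci.}, 22, 2012.
\bibitem{HMC} M. Huang, R. P. Malham\'e, and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean-Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, 6, 2006.
\bibitem{JM} A. J\"ungel and D. Matthes. The Derrida-Lebowitz-Speer-Spohn equation: existence, nonuniqueness, and decay rates of the solutions. \emph{SIAM J. Math. Anal.}, 39, 2008.
\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society, 1968.
\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.}, 2, 2007.
\bibitem{LY} P. Li and S.-T. Yau. On the parabolic kernel of the Schr\"odinger operator. \emph{Acta Math.}, 156, 1986.
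\bibitem{McCann} R. J. McCann. A convexity principle for interacting gases. \emph{Adv. Math.}, 128, 1997.
\bibitem{Munoz1} S. Munoz. Classical and weak solutions to local first-order mean field games through elliptic regularity. arXiv:2006.07367, 2020.
\bibitem{Munoz2} S. Munoz. Optimal regularity at the free boundary in one-dimensional first-order mean field games. arXiv:2605.06871, 2026.
\bibitem{TZ} W. Tang and Y. P. Zhang. The convergence rate of vanishing viscosity approximations for mean field games. arXiv:2303.14560, version of April 2023.
\bibitem{YDT} W. Yu, Q. Du, and W. Tang. Beyond separability: convergence rate of vanishing viscosity approximations to mean field games via FBSDE stability. arXiv:2505.18529, 2025.
\end{thebibliography}

\end{document}
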